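# Implicit Graduated Optimization with the Stochastic Heavy Ball Method: Negative Momentum Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit graduated optimization seeks a global minimizer by changing only the learning rate, momentum factor, and batch size of an optimizer. Sato and Iiduka stated a bound of $\mathcal O(\epsilon^{-1/p})$ rounds, $p\in(0,1]$, for the stochastic heavy ball (SHB) method on new $\sigma$-nice functions. Their analysis replaces SHB by an algorithm that has access to the smoothed functions. This paper analyzes the SHB iterates themselves. Allowing negative momentum factors, we reach an $\epsilon$-optimal point in $\mathcal O(\log\frac1\epsilon\log\log\frac1\epsilon)$ rounds with $\mathcal O(1/\epsilon)$ samples, which is the optimal order in $\epsilon$. The result holds for nondegenerate gradient noise of bounded variance. It is dimension-free for rotation-invariant noise. We also prove that negative momentum is necessary for such a dimension-free bound. On a new $\sigma$-nice function in dimension $d$, with all constants independent of $d$, every predetermined schedule with nonnegative momentum needs $e^{\Omega(d)}$ rounds, and every adaptive one needs $\Omega(d)$ rounds.

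## Introduction

A gradient method applied to a nonconvex loss can stop at a poor local minimizer. Graduated optimization (Blake and Zisserman 1987) addresses this by minimizing a heavily smoothed loss and then following its minimizer as the smoothing is removed. The approach is *explicit* when the algorithm performs the smoothing. It is *implicit* when an ordinary optimizer runs on the original loss and its hyperparameters control the smoothing.

Hazan, Levy, and Shalev-Shwartz (2016) introduced $\sigma$-nice functions and gave an explicit method that needs $\tilde{\mathcal O}(\epsilon^{-2})$ rounds, without assuming a Lipschitz gradient. Kleinberg, Li, and Yuan (2018) observed that stochastic gradient descent (SGD) follows a smoothed gradient in conditional expectation. Sato and Iiduka (2023) built implicit graduated optimization on this observation. The current version of their paper gives a bound of order $\epsilon^{-2}$. Sato and Iiduka (2024, Theorem 2) extended the approach to SHB and stated the bound $\mathcal O(\epsilon^{-1/p})$ for new $\sigma$-nice functions.

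That theorem leaves the behavior of SHB open. Its inner loop runs SGD on a smoothed function, and its proof presumes that the iterates stay in a strongly convex ball whose radius is proportional to the smoothing level $\delta$. However, noise that smooths the loss also displaces the iterate. In the analysis of Kleinberg, Li, and Yuan (2018), the radius of confinement is at least of order $\kappa\delta$, where $\kappa$ is the condition number. We show that this obstacle cannot be overcome efficiently with nonnegative momentum, and that negative momentum removes it.

Our algorithm draws on known ideas. Taking a gradient at a trial point and applying it at the original point is the extragradient step (Korpelevich 1976). Haruki et al. (2019) and Lin et al. (2020) smooth the loss by building trial points from stochastic gradients, and Orvieto et al. (2022) do so with anticorrelated injected noise. Negative momentum was studied for games by Gidel et al. (2019), and Xie et al. (2021) use signed combinations of gradients to amplify noise. These works give no global guarantee on $\sigma$-nice functions.

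As for lower bounds, Goujaud, Taylor, and Dieuleveut (2023) and Ma and Zhang (2026) limit the acceleration of heavy ball on convex functions. Ozgul et al. (2026) prove an exponential lower bound for SGD with a small fixed learning rate on block-separable functions, and show that learning rate decay overcomes it. Our lower bound covers all nonnegative learning rate and momentum schedules on a single function.

### Contributions

**1. Faster convergence in the model of the prior work.** With stochastic gradients of the smoothed functions, $\mathcal O(\log\frac1\epsilon\log\log\frac1\epsilon)$ rounds and $\mathcal O(1/\epsilon)$ samples suffice (Theorem 1). We prove, without projections, that the iterates stay in the strongly convex balls.

**2. Global convergence of the SHB iterates.** The same rates hold for SHB run on the original function, when only its three hyperparameters are varied (Theorem 2). The gradient noise need not have the distribution used for smoothing.

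**3. Necessity of negative momentum.** With nonnegative momentum, no dimension-free bound holds, even under isotropic Gaussian noise (Theorem 3). The proof rests on a convex barrier that is valid for all schedules at once. The threshold is exactly zero: if the noise is large enough, arbitrarily small negative momentum factors solve the same instance (Corollary 1).

## Preliminaries

**Notation.** We write $B(x;r)$ for the closed Euclidean ball in $\mathbb R^d$, and $u$ for a uniform random point of $B(0;1)$. A stochastic gradient of $f$ at $x$ is denoted by $\mathsf G(x)$, and $\nabla f_{\mathcal S}(x)$ is the average over a mini-batch $\mathcal S$. A *round* is one update with one mini-batch. A *sample* is one evaluation of $\mathsf G$.

**Definition 1 (Smoothed function).** For $\delta\ge0$, let $\hat f_\delta(x):=\mathbb E[f(x-\delta u)]$.

**Definition 2 (New $\sigma$-nice function).** Let $\delta_1>0$ and $\rho\ge0$. We call $f$ *new $\sigma$-nice with margin $\rho$* if each $\hat f_\delta$, $\delta\in[0,\delta_1]$, has a global minimizer $x^\star_\delta$ such that, with $x^\star:=x_0^\star$:

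(i) $\|x^\star_\delta-x^\star_{\delta'}\|\le|\delta-\delta'|$ for all $\delta,\delta'\in[0,\delta_1]$;

(ii) $\hat f_\delta$ is $\sigma$-strongly convex on $B(x^\star;(1+\rho)\delta)$ for all $\delta\in(0,\delta_1]$.

Sato and Iiduka (2024) impose these conditions for every sequence of decay rates, so we state them for every level. Their radius factors $d_m>1$ correspond to $\rho=\inf d_m-1$.

### Assumptions and Lemmas

**Assumption 1.**

(A1) $\nabla f$ is $L_g$-Lipschitz. We put $\kappa:=L_g/\sigma\ge1$.

(A2) $f$ is $L_f$-Lipschitz.

(A3) Samples are drawn independently given the query point, with $\mathbb E[\mathsf G(x)]=\nabla f(x)$ and $\mathbb E\|\mathsf G(x)-\nabla f(x)\|^2\le C^2$.

(A4) For the initial point $x_0$, there is a $D\ge\max\{\|x_0-x^\star_{\delta_1}\|,\rho\delta_1/2\}$ such that $\hat f_{\delta_1}$ is $\sigma$-strongly convex on $B(x^\star_{\delta_1};D+\rho\delta_1/2)$.

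Condition (A4) replaces the presumption that all iterates stay in the strongly convex balls. It follows from Definition 2 whenever $\|x_0-x^\star_{\delta_1}\|\le\rho\delta_1/2$. We write $\mathcal B:=B(x^\star;D+2\delta_1)$.

A margin can always be decreased, and the next lemma makes it positive at the price of a dependence on $d$. We therefore take $\rho\in(0,1]$ in the upper bounds. The proof is in Appendix A.

**Lemma 1.** *Under (A1), $\hat f_\delta$ is twice continuously differentiable for $\delta>0$, and $\|\nabla^2\hat f_\delta\|\le L_g$. If $f$ is new $\sigma$-nice with margin $0$, then it is new $(\sigma/2)$-nice with margin $1/(4\kappa\sqrt d)$.*

## Explicit Graduated Optimization

We begin with an explicit method that tolerates an inexact smoothing distribution. Fix a failure probability $q\in(0,1/2)$ and an accuracy $\epsilon>0$. Put

$$
\delta_\epsilon:=\sqrt{\frac{\epsilon}{2L_g}},\qquad
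\ell_0:=\log\frac{8D}{\rho\delta_1},\qquad
\ell:=\log\frac{8D}{\rho\delta_\epsilon},\qquad
\Lambda:=2\log\frac{2^{22}\kappa^2\ell}{\rho^3q}.
$$

We take $\epsilon$ small enough that $\delta_\epsilon\le\delta_1/\ell_0$. Note that $\ell_0\ge\log4>1$. Set

$$
a:=\frac{\rho^2}{2^{15}\kappa^2\Lambda},\qquad h:=\frac a\sigma,\qquad
\gamma:=1-\frac{a\rho}{16},\qquad \theta:=\frac{\rho}{16\kappa},\qquad K_0:=\Big\lceil\frac{\ell_0}{a}\Big\rceil .
$$

Let $\delta_{k+1}:=\delta_k$ for $k\le K_0$ and $\delta_{k+1}:=\gamma\delta_k$ for $k>K_0$. Let $K$ be the first index with $\delta_{K+1}\le\delta_\epsilon$. The batch sizes are

$$
\bar b_k:=1+\Big\lfloor\frac{32C^2h\Sigma}{q\rho^2\delta_{k+1}}\Big\rfloor,
\qquad\text{where}\quad \Sigma:=\sum_{k=1}^K\frac h{\delta_{k+1}} .
$$

> **Algorithm 1: Explicit Graduated Optimization with Inexact Probes**
>
> Set $y_1:=x_0$. For $k=1,\dots,K$:
>
> 1. Draw a random vector $v_k$, called the *probe*.
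> 2. With a fresh mini-batch of size $\bar b_k$, set $y_{k+1}:=y_k-h\nabla f_{\mathcal S_k}(y_k-\delta_kv_k)$.
>
> Return $y_{K+1}$.

Let $\mathbb E_k$ denote expectation given everything before stage $k$. We call the probes *admissible* if, whenever $y_k\in\mathcal B$, the conditional law of $v_k$ can be coupled with that of $u$ so that

$$
\mathbb E_k\|v_k-u\|\le\theta\qquad\text{and}\qquad \mathbb E_k\,e^{\|v_k\|}\le e^2. \tag{1}
$$

Exact smoothing, $v_k=u$, is admissible. This is the model analyzed by Sato and Iiduka (2024).

**Theorem 1 (Convergence analysis of Algorithm 1).** *Let $f$ be new $\sigma$-nice with margin $\rho\in(0,1]$. Suppose that (A1), (A3), and (A4) hold and that the probes are admissible. Then, with probability at least $1-q$,*

$$
\|y_{K+1}-x^\star\|\le\sqrt{2\epsilon/L_g}\qquad\text{and}\qquad f(y_{K+1})-f(x^\star)\le\epsilon .
$$

*Moreover,*

$$
K=\mathcal O\Big(\frac{\kappa^2\ell}{\rho^3}\log\frac{\kappa\ell}{\rho q}\Big),\qquad
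\sum_{k=1}^K\bar b_k\le K+\mathcal O\Big(\frac{\kappa C^2}{q\rho^4\sigma\epsilon}\Big),
$$

*with absolute implied constants.*

The proof is in Appendix A. The gain in $\epsilon$ comes from growing batches and from (A1), which lets us stop at a level of order $\sqrt\epsilon$.

**Remark 1.** The order $1/\epsilon$ of the sample count is optimal. Take $f(x)=\frac\sigma2\|x-x^\star\|^2$ with noise $\mathcal N(0,C^2I/d)$, and two values of $x^\star$ at distance $3\sqrt{2\epsilon/\sigma}$. Their $\epsilon$-optimal sets are disjoint, while each sample contributes Kullback–Leibler divergence $9\sigma d\epsilon/C^2$. Pinsker's inequality then forces $\Omega(1/\epsilon)$ samples.

**Remark 2.** The prior work bounds the expected error. Under (A2), Minkowski's inequality gives
$$(\mathbb E\|y_{K+1}-x^\star\|^2)^{1/2}\le\|x_0-x^\star\|+Kh(L_f+C).$$
By (3) below, $Kh\le32\ell/(\rho\sigma)$ for every $q$. By Cauchy–Schwarz, the failure event thus adds $\mathcal O(\ell\sqrt q)$ to the expected error. Taking $q$ of order $(\epsilon/\ell)^2$ gives expected error at most $2\epsilon$ with $K=\mathcal O(\log^2\frac1\epsilon)$, at the price of larger batches.

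## Implicit Graduated Optimization

**Implicit graduated optimization with negative momentum.** From now on, the only permitted operation is a round of SHB on $f$.

> **Algorithm 2: Stochastic Heavy Ball (SHB)**
>
> Set $m_{-1}:=0$. Round $t\ge0$ has learning rate $\eta_t\ge0$, momentum factor $\beta_t\in\mathbb R$, and batch size $b_t$. It performs
> $$m_t:=\nabla f_{\mathcal S_t}(x_t)+\beta_tm_{t-1},\qquad x_{t+1}:=x_t-\eta_tm_t .$$

A schedule $(\eta_t,\beta_t,b_t)_t$ is *predetermined* if it is fixed before the run. It is *adaptive* if $b_t$ may depend on the past and $(\eta_t,\beta_t)$ may also depend on the current mini-batch. Adaptive schedules may be randomized.

The next algorithm uses stochastic gradients to move away from the current point and evaluates a gradient there. It then cancels the excursion with one negative momentum factor.

> **Algorithm 3: Implicit Graduated Optimization with SHB and Negative Momentum**
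>
> For $k=1,\dots,K$, run the following $N$ rounds of Algorithm 2.
>
> 1. Run $N-1$ rounds with batch size $1$. The first has momentum factor $0$. The last has learning rate $\alpha_k\ge0$, and the others have learning rate $0$.
> 2. Run one round with $(\eta,\beta,b)=(h,-\alpha_k/h,\bar b_k)$.
>
> Return the last iterate $x_{NK}$.

Let $y_k$ be the iterate at the start of stage $k$, and let $m$ be the buffer after step 1. Step 2 evaluates a mini-batch gradient $g$ at $y_k-\alpha_km$ and moves to

$$
(y_k-\alpha_km)-h\Big(g-\frac{\alpha_k}hm\Big)=y_k-hg. \tag{2}
$$

Thus Algorithm 3 is exactly Algorithm 1 with $v_k=\alpha_km/\delta_k$.

Some condition on the noise is unavoidable, since noiseless SHB started at a stationary point never moves. Any one of the following suffices.

**Assumption 2.**

(B1) *Rotation-invariant noise.* For each $x\in\mathcal B$, the law of $\mathsf G(x)-\nabla f(x)$ has no atoms and is invariant under orthogonal maps. It may be unknown and may depend on $x$.

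(B2) *Nondegenerate noise.* For some $\lambda>0$ and each $x\in\mathcal B$, $\mathbb E[\mathsf G(x)\mathsf G(x)^\top/\|\mathsf G(x)\|^2]\succeq\lambda I$. The ratio is read as $0$ when $\mathsf G(x)=0$.

(B3) *Gaussian noise in high dimension.* $\mathsf G(x)-\nabla f(x)\sim\mathcal N(0,C^2I/d)$ with $C>0$, and $d\ge(32\kappa/\rho)^2$.

By compactness, (B2) holds for every finite sum $f=\frac1n\sum_if_i$ of $C^1$ functions whose gradients span $\mathbb R^d$ at each point of $\mathcal B$.

**Theorem 2 (Convergence analysis of Algorithm 3).** *Let $f$ be new $\sigma$-nice with margin $\rho\in(0,1]$, and suppose that (A1), (A3), and (A4) hold. The hyperparameters in step 1 can be chosen so that*

$$\mathbb P\big(f(x_{NK})-f(x^\star)\le\epsilon\big)\ge1-q$$

*in each of the following cases:*

1. *under (B1), with $N=3$ and an adaptive schedule;*
2. *under (B2), with $N=2+\lceil3\lambda^{-1}\log(32\kappa/\rho)\rceil$ and an adaptive schedule;*
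3. *under (B3), with $N=3$ and a predetermined schedule.*

*The run takes $NK=\mathcal O(\log\frac1\epsilon\log\log\frac1\epsilon)$ rounds and at most $NK+\mathcal O(\kappa C^2/(q\rho^4\sigma\epsilon))$ samples. In cases 1 and 3, these bounds do not depend on $d$.*

Appendix B gives the schedules and the proof. Remark 2 applies here as well. The momentum factors are not confined to $[-1,1]$, and case 2 uses an auxiliary random vector to select them.

**Failure of nonnegative momentum.** The schedules of Sato and Iiduka (2024) have $\beta_t\in[0,1)$. The next theorem shows that the iterates they generate cannot satisfy a bound with dimension-free constants.

**Theorem 3 (Lower bound for nonnegative momentum).** *Let $\rho>0$ and $r\in(0,1]$. There are positive constants $L_g,L_f,c_0,d_0$, depending only on $\rho$ and $r$, with the following property. For every $d\ge d_0$, there is a $C^\infty$ function $f$ on $\mathbb R^d$ that satisfies (A1) and (A2) and is new $1$-nice with margin $\rho$, with $\delta_1=1$ and all $x_\delta^\star=0$.*

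*Run SHB on $f$ from $x_0=(r,0,\dots,0)$, with noise $\mathcal N(0,C^2I/d)$ for any $C\ge0$, with any batch sizes, and with $\eta_t,\beta_t\ge0$. Let $E_T$ be the event that $f(x_t)-f(x^\star)<4$ for some $t\le T$. Then:*

(a) *every predetermined schedule satisfies $\mathbb P(E_T)\le2Te^{-c_0d}$ for all $T$;*

(b) *every adaptive schedule satisfies $\mathbb P(E_T)\le2e^{-c_0d}$ for all $T\le c_0d$.*

*Part (a) also holds for the finite sum of the functions $f(x)+Cd^{-1/2}\langle s,x\rangle$, $s\in\{\pm1\}^d$, sampled with replacement.*

The proof is in Appendix C. The margin may be arbitrarily large, the start may be arbitrarily close to $x^\star$, and the schedule may be designed with knowledge of $f$. SGD is the case $\beta_t=0$. Normalized SHB with $\beta_t\in[0,1)$ is also covered, because dividing its buffer by $1-\beta_t$ turns it into SHB with nonnegative parameters.

**Corollary 1.** *Take the function of Theorem 3 with $\rho=1$ and $r=1/2$, and fix $\bar\beta>0$. Suppose that $d\ge\max\{d_0,(64\kappa)^2\}$ and $C\ge\max\{32\kappa L_f,1/(h\bar\beta)\}$. The predetermined schedule that alternates*

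$$(\eta,\beta,b)=(\delta_k/C,\,0,\,1)\qquad\text{and}\qquad(\eta,\beta,b)=(h,\,-\delta_k/(Ch),\,\bar b_k)$$

*has positive learning rates and momentum factors in $[-\bar\beta,0]$. With probability at least $1-q$, it reaches an $\epsilon$-optimal point in $2K$ rounds, a number independent of $d$.*

## Conclusion

We proved that SHB itself can perform graduated optimization on new $\sigma$-nice functions, in a nearly logarithmic number of rounds and with a sample count of optimal order in $\epsilon$. Negative momentum makes this possible by removing the displacement caused by the noise while keeping its smoothing effect. Without it, every predetermined schedule can require exponentially many rounds. We do not claim that the dependence of our upper bounds on $\kappa$, $\rho$, or $q$ is optimal.

## References

- Blake, A.; and Zisserman, A. 1987. *Visual Reconstruction*. MIT Press.
- Davidson, K. R.; and Szarek, S. J. 2001. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1.
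- Gidel, G.; et al. 2019. Negative momentum for improved game dynamics. *AISTATS*.
- Goujaud, B.; Taylor, A.; and Dieuleveut, A. 2023. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.
- Haruki, K.; et al. 2019. Gradient noise convolution (GNC): Smoothing loss function for distributed large-batch SGD. arXiv preprint.
- Hazan, E.; Levy, K. Y.; and Shalev-Shwartz, S. 2016. On graduated optimization for stochastic non-convex problems. *ICML*.
- Kleinberg, R.; Li, Y.; and Yuan, Y. 2018. An alternative view: When does SGD escape local minima? *ICML*.
- Korpelevich, G. M. 1976. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 12.
- Lin, T.; Kong, L.; Stich, S. U.; and Jaggi, M. 2020. Extrapolation for large-batch training in deep learning. *ICML*.
- Ma, J.; and Zhang, J. 2026. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656.
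- Orvieto, A.; Kersting, H.; Proske, F.; Bach, F.; and Lucchi, A. 2022. Anticorrelated noise injection for improved generalization. arXiv:2202.02831.
- Ozgul, G.; Herman, D.; Kim, J. L.; Sureshbabu, S. H.; and Chakrabarti, S. 2026. Learning rate decay can exponentially accelerate SGD for global optimization of nonconvex functions. arXiv:2611.12769.
- Pinelis, I. 1994. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22.
- Sato, N.; and Iiduka, H. 2023. Using stochastic gradient descent to smooth nonconvex functions: Analysis of implicit graduated optimization. arXiv:2311.08745.
- Sato, N.; and Iiduka, H. 2024. Explicit and implicit graduated optimization in deep neural networks. arXiv:2412.11501.
- Strohmer, T.; and Vershynin, R. 2009. A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications*, 15.
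- Xie, Z.; et al. 2021. Positive-negative momentum: Manipulating stochastic gradient noise to improve generalization. arXiv:2103.17182.

## A. Convergence analysis of Algorithm 1

### Lemmas for the analysis

*Proof of Lemma 1.* By (A1), the weak Hessian of $f$ is bounded in norm by $L_g$. The Hessian $\nabla^2\hat f_\delta(x)$ is its average over $B(x;\delta)$.

Let $\mathrm{vol}_d$ be the volume of the unit ball in $\mathbb R^d$. Two unit balls with centers at distance $s$ have a symmetric difference of volume at most $2s\,\mathrm{vol}_{d-1}\le2s\sqrt d\,\mathrm{vol}_d$. Hence $\nabla^2\hat f_\delta$ is $(2L_g\sqrt d/\delta)$-Lipschitz. It therefore changes by at most $\sigma/2$ over a distance $\delta/(4\kappa\sqrt d)$. ∎

The next estimate follows the method of Pinelis (1994).

**Lemma 2.** *For $x\in\mathbb R^d$, $\mu>0$, and a centered random vector $Z$,*

$$\mathbb E\cosh(\mu\|x+Z\|)\le\cosh(\mu\|x\|)\Big(1+\frac{\mu^2}2\mathbb E\big[\|Z\|^2e^{\mu\|Z\|}\big]\Big).$$

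*Proof.* The function $F(x):=\cosh(\mu\|x\|)$ is smooth. The eigenvalues of its Hessian are $\mu^2F(x)$ and $\mu\sinh(\mu\|x\|)/\|x\|\le\mu^2F(x)$. Also, $F(x+sZ)\le F(x)e^{\mu\|Z\|}$ for $s\in[0,1]$. Apply Taylor's formula and take expectations; the linear term vanishes. ∎

### Proof of Theorem 1

**Cost.** Since $\delta_\epsilon<\delta_1$, we have $K>K_0$. From the definitions,

$$
K\le2+\frac{\ell_0}a+\frac{16}{a\rho}\log\frac{\delta_1}{\delta_\epsilon}\le\frac{32\ell}{a\rho}=\frac{2^{20}\kappa^2\ell\Lambda}{\rho^3}. \tag{3}
$$

Since $\delta_{K+1}\ge\delta_\epsilon/2$ and $\ell_0/\delta_1\le1/\delta_\epsilon$,

$$
\Sigma\le\frac{hK_0}{\delta_1}+\frac h{(1-\gamma)\delta_{K+1}}\le\frac{2\ell_0}{\sigma\delta_1}+\frac{32}{\rho\sigma\delta_\epsilon}\le\frac{34}{\rho\sigma\delta_\epsilon}.
$$

The sample bound follows from $\sum_k\bar b_k\le K+32C^2\Sigma^2/(q\rho^2)$.

**Decomposition of the error.** Put $e_k:=y_k-x^\star_{\delta_k}$. Let $D_k:=D+\rho\delta_1/2$ for $k\le K_0$, and $D_k:=\rho\delta_k$ for $k>K_0$. By (A4) and Definition 2, $\hat f_{\delta_k}$ is $\sigma$-strongly convex on $B(x^\star_{\delta_k};D_k)\subset\mathcal B$. On the event $\|e_k\|\le D_k$, define

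$$
\begin{aligned}
H_k&:=\int_0^1\nabla^2\hat f_{\delta_k}(x^\star_{\delta_k}+se_k)\,ds,\qquad \bar g_k:=\mathbb E_k\nabla f(y_k-\delta_kv_k),\\
r_k&:=x^\star_{\delta_k}-x^\star_{\delta_{k+1}}-h\big(\bar g_k-\nabla\hat f_{\delta_k}(y_k)\big),\\
\xi_k&:=\nabla f(y_k-\delta_kv_k)-\bar g_k,\qquad \omega_k:=(\nabla f_{\mathcal S_k}-\nabla f)(y_k-\delta_kv_k).
\end{aligned}
$$

On this event, $\nabla\hat f_{\delta_k}(y_k)=H_ke_k$, so

$$e_{k+1}=(I-hH_k)e_k+r_k-h\xi_k-h\omega_k .$$

Off this event, set $H_k:=\sigma I$ and $r_k=\xi_k=\omega_k:=0$.

In both cases, $H_k$ is determined before stage $k$, and $\mathbb E_k\xi_k=\mathbb E_k\omega_k=0$. Since $hL_g=a\kappa\le1$, we have $\|I-hH_k\|\le1-a$. Since $\gamma\ge1-a/2$, the matrix $A_k:=(\delta_k/\delta_{k+1})(I-hH_k)$ satisfies $\|A_k\|\le1-a/2$.

Starting from $s_1:=e_1$ and $s'_1=s''_1:=0$, define

$$
s_{k+1}:=(I-hH_k)s_k+r_k,\qquad
s'_{k+1}:=A_ks'_k-\frac{h\xi_k}{\delta_{k+1}},\qquad
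s''_{k+1}:=A_ks''_k-\frac{h\omega_k}{\delta_{k+1}}.
$$

If $\|e_j\|\le D_j$ for all $j<k$, then

$$e_k=s_k+\delta_k(s'_k+s''_k). \tag{4}$$

**The drift.** Definition 2(i), (A1), and (1) give

$$\|r_k\|\le(1-\gamma)\delta_k+hL_g\theta\delta_k=a\rho\delta_k/8.$$

Hence, for $k\le K_0+1$,

$$\|s_k\|\le\rho\delta_1/8+(1-a)^{k-1}(D-\rho\delta_1/8)\le D.$$

At $k=K_0+1$, the middle expression is at most $\rho\delta_1/4$. If $\|s_k\|\le\rho\delta_k/4$, then $\|s_{k+1}\|\le(1-a/2)\rho\delta_k/4\le\rho\delta_{k+1}/4$. Thus, for all $k\le K+1$,

$$\|s_k\|\le D_k-\rho\delta_k/2. \tag{5}$$

**The probe noise.** Put $Z_k:=h\xi_k/\delta_{k+1}$ and $Y:=\|v_k\|+2$. Suppose that $\|e_k\|\le D_k$. Then (1) gives $\mathbb E_k\|v_k\|\le2$ and $\mathbb E_ke^Y\le e^4$, and (A1) gives $\|Z_k\|\le2a\kappa Y$. Since $Y^2e^{-Y/2}\le16e^{-2}$, for $0<\mu\le1/(4a\kappa)$ we obtain

$$\mathbb E_k\big[\|Z_k\|^2e^{\mu\|Z_k\|}\big]\le64e^2a^2\kappa^2\le512a^2\kappa^2 .$$

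This bound is trivial when $\|e_k\|>D_k$. By Lemma 2,

$$\mathbb E\cosh(\mu\|s'_{k+1}\|)\le e^{256\mu^2a^2\kappa^2}\,\mathbb E\cosh\big(\mu(1-a/2)\|s'_k\|\big).$$

Iterating, and using $\sum_{j\ge0}(1-a/2)^{2j}\le2/a$, we get $\mathbb E\cosh(\mu\|s'_k\|)\le e^{512\mu^2a\kappa^2}$. With $\mu:=\rho/(4096a\kappa^2)$, Markov's inequality yields

$$\mathbb P(\|s'_k\|>\rho/4)\le2\exp\Big(-\frac{\rho^2}{2^{15}a\kappa^2}\Big)=2e^{-\Lambda}.$$

By (3), $4K/q\le\Lambda e^{\Lambda/2}\le e^\Lambda$. Hence $\max_{k\le K+1}\|s'_k\|\le\rho/4$ with probability at least $1-q/2$.

**The mini-batch noise.** Put $\tau_k:=h^2C^2/(\bar b_k\delta_{k+1}^2)$. The choice of $\bar b_k$ gives $\sum_k\tau_k\le q\rho^2/32$. By (A3), $\|s''_k\|^2+\sum_{j=k}^K\tau_j$ is a nonnegative supermartingale. The maximal inequality shows that $\max_{k\le K+1}\|s''_k\|\le\rho/4$ with probability at least $1-q/2$.

**Completion.** Both noise bounds hold with probability at least $1-q$. On that event, (4), (5), and induction give $\|e_k\|\le D_k$ for all $k\le K+1$. Therefore,

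$$\|y_{K+1}-x^\star\|\le(1+\rho)\delta_{K+1}\le2\delta_\epsilon.$$

Since $\nabla f(x^\star)=0$, (A1) gives $f(y_{K+1})-f(x^\star)\le2L_g\delta_\epsilon^2=\epsilon$. ∎

## B. Convergence analysis of Algorithm 3

### Proof of Theorem 2

By (2) and Theorem 1, it suffices to make $v_k=\alpha_km/\delta_k$ admissible. Condition on the past, with $y_k\in\mathcal B$. The gradients $g_1,\dots,g_{N-1}$ of step 1 are independent copies of $\mathsf G(y_k)$. Let $\varrho$ be an independent scalar with $\mathbb P(\varrho\le s)=s^d$ on $[0,1]$.

**Case 1.** Use the momentum factors $0$ and $-1$, so that $m=g_2-g_1$. Set $\alpha_k:=\delta_k\varrho/\|m\|$, or $\alpha_k:=0$ if $m=0$. By (B1), $m$ is almost surely nonzero and its direction is uniform. Hence $v_k=\varrho m/\|m\|$ is uniform on $B(0;1)$, and (1) holds.

**Case 2.** We run a relaxed randomized Kaczmarz iteration (Strohmer and Vershynin 2009) in the momentum buffer. Let $J:=N-2$, and draw $u$ independently. Starting from $P_0:=0$, put $P_j:=P_{j-1}+c_jg_j$, where

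$$
c_j:=\frac{\langle u-P_{j-1},g_j\rangle}{2\|g_j\|^2}\quad(j\le J),\qquad c_{J+1}:=\frac\theta{2\|g_{J+1}\|}.
$$

If $g_j=0$, set $c_j:=1$ instead.

With $\Pi_j:=g_jg_j^\top/\|g_j\|^2$, we have $u-P_j=(I-\Pi_j/2)(u-P_{j-1})$ for $j\le J$. The matrices $I-\Pi_j/2$ are invertible and independent of $u$. Since $u$ has a density, every $c_j$ is almost surely nonzero.

Use the momentum factor $c_{j-1}/c_j$ in round $j\ge2$ of step 1. By induction, the buffer after round $j$ is $P_j/c_j$. With $\alpha_k:=\delta_kc_{J+1}>0$, the probe is $v_k=P_{J+1}$.

For every vector $z$, $\|(I-\Pi_j/2)z\|^2=\|z\|^2-\frac34\langle z,\Pi_jz\rangle$. Thus (B2) gives

$$\mathbb E_k\|u-P_J\|^2\le e^{-3\lambda J/4}\le\theta^2/4.$$

Since $\|v_k-P_J\|\le\theta/2$, we get $\mathbb E_k\|v_k-u\|\le\theta$. Moreover, $\|v_k-u\|\le1+\theta/2$, and $e^s\le1+2s$ on $[0,1+\theta/2]$. Hence $\mathbb E_ke^{\|v_k\|}\le e(1+2\theta)\le e^2$.

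**Case 3.** Use the momentum factors $0$ and $-1$, and set $\alpha_k:=\delta_k/(\sqrt2C)$. Then $v_k\sim\mathcal N(0,I/d)$. Couple it with $u:=\varrho v_k/\|v_k\|$. This gives

$$
\mathbb E_k\|v_k-u\|\le\mathbb E_k\big|\|v_k\|^2-1\big|+\mathbb E(1-\varrho)\le\sqrt{\frac2d}+\frac1{d+1}\le\frac2{\sqrt d}\le\theta .
$$

For a standard Gaussian vector $Z$ and a $1$-Lipschitz function $F$, Gaussian concentration gives $\mathbb Ee^{F(Z)}\le e^{\mathbb EF(Z)+1/2}$. Hence $\mathbb E_ke^{\|v_k\|}\le e^{3/2}$.

In all three cases, stage $k$ uses $N$ rounds and $N-1+\bar b_k$ samples. ∎

### Proof of Corollary 1

Condition (A4) holds with $D=1/2$. The schedule is Algorithm 3 with $N=2$, and its probe is the sum of $\nabla f(y_k)/C$ and a $\mathcal N(0,I/d)$ vector. The estimates of Case 3 give

$$\mathbb E_k\|v_k-u\|\le2/\sqrt d+L_f/C\le\theta,\qquad \mathbb E_ke^{\|v_k\|}\le e^{3/2+1/32}\le e^2.$$

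Theorem 1 therefore applies. Finally, $\delta_k/(Ch)\le\bar\beta$. ∎

## C. Proof of Theorem 3

We construct $f$ together with a convex function $\Phi$ that increases along $-\nabla f$ away from the minimizer. Lemma 3 shows that nonnegative momentum preserves this increase, up to the gradient noise. The increase is produced by a rapidly oscillating term in $f$, which smoothing averages away.

### Lemmas for the analysis

Write $g_j:=\nabla f_{\mathcal S_j}(x_j)$. Unrolling Algorithm 2 gives

$$
x_t=x_0-\sum_{j<t}a_{t,j}\,g_j,\qquad a_{t,j}:=\sum_{i=j}^{t-1}\eta_i\prod_{l=j+1}^i\beta_l . \tag{6}
$$

**Lemma 3 (Convex barrier).** *Suppose that all $\eta_t,\beta_t\ge0$. Then $a_{t,j}\ge0$, and every differentiable convex function $\Phi$ satisfies, along every trajectory,*

$$\Phi(x_t)\ge\Phi(x_0)-\sum_{j<t}a_{t,j}\langle\nabla\Phi(x_j),g_j\rangle .$$

*Proof.* Put $I_t:=-\langle\nabla\Phi(x_t),m_t\rangle$ and $I_{-1}:=0$. For $t\ge1$, we have $x_t=x_{t-1}-\eta_{t-1}m_{t-1}$ with $\eta_{t-1}\ge0$. Monotonicity of $\nabla\Phi$ therefore gives $-\langle\nabla\Phi(x_t),m_{t-1}\rangle\ge I_{t-1}$. Since $\beta_t\ge0$,

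$$I_t\ge-\langle\nabla\Phi(x_t),g_t\rangle+\beta_tI_{t-1}.$$

This also holds for $t=0$. By convexity, $\Phi(x_{t+1})\ge\Phi(x_t)+\eta_tI_t$. Unroll the two inequalities. ∎

**The function.** Write $x=(w,z)\in\mathbb R\times\mathbb R^{n}$, where in this appendix $n:=d-1$. Put

$$R:=\rho+3,\qquad S:=64(R+2)^2/r^2,\qquad Q(x):=64w^2/r^2+\|z\|^2 .$$

Then $\|x\|^2\le Q(x)\le64\|x\|^2/r^2$, and $Q<S$ on $B(0;R+1)$. Fix four $C^\infty$ functions on $\mathbb R$:

- $\zeta$ is nondecreasing, equal to $0$ on $(-\infty,9]$ and to $1$ on $[16,\infty)$.
- $\chi$ is nondecreasing, equal to $0$ on $(-\infty,S]$ and to $1$ on $[2S,\infty)$.
- $\Gamma$ is nondecreasing, with $\Gamma(s)=4$ for $s\le0$ and $\Gamma(s)=s$ for $s\ge5$.
- $\tau$ is even and compactly supported, with $\tau(w)=w$ on $[r/2,\sqrt{2S}]$.

We first choose a large frequency $\nu\ge2$, depending on $\rho$ and $r$, and then take $d$ large. Constants in $\mathcal O(\cdot)$ depend only on $\rho$ and $r$. The symbol $o(1)$ refers to $d\to\infty$ with $\nu$ fixed, uniformly in all other variables.

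Let $\psi(s):=1/(1+s^2)$. Define $p_0$, $p_1$, and $\phi$, with $\phi(0)=0$, by

$$
\begin{aligned}
p_0(s)&:=-\cos\nu s,\\
p_1(s)&:=\nu\arctan(s)\sin\nu s+\tfrac14\psi(s)\cos2\nu s,\\
\phi'(s)&:=\arctan s-\frac{\psi(s)\sin\nu s}{2\nu}.
\end{aligned}
$$

Since $|\psi'|\le\psi$, we have $\phi''\ge\psi\,(1-\frac12-\frac1{2\nu})\ge0$. Also, $|\phi'|\le3$. Direct multiplication gives

$$\phi'p_0'=p_1-\psi/4. \tag{7}$$

For a function $p$ on $\mathbb R$, let $\overline p(x):=\frac1n\sum_{i=1}^np(\sqrt n\,z_i)$. Then

$$
\langle\nabla\overline p,\nabla\overline\phi\rangle=\overline{p'\phi'},\qquad\|\nabla\overline p\|\le\|p'\|_\infty,\qquad\|\nabla^2\overline p\|\le\|p''\|_\infty . \tag{8}
$$

With $P(s):=(1-\chi(s))s-3\nu^4\chi(s)$, define

$$
\begin{aligned}
V&:=\overline{p_0}-\nu^{-3}\tau(w)\,\overline{p_1},& U&:=P(Q)+\nu^4V,\\
f&:=(1-\zeta(Q))\,Q+\zeta(Q)\,\Gamma(U),\qquad& \Phi&:=w+\nu^{-3}\,\overline\phi .
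\end{aligned}
$$

The function $\Phi$ is convex, $\|\nabla\Phi\|\le2$, and $\Phi(x_0)=r$. The function $f$ is even, equals $Q$ on $\{Q\le9\}$, and is at least $4$ elsewhere. Its unique global minimizer is therefore $0$, with $f(0)=0$.

For large $\nu$ we have $|V|\le2$. Hence $U<0$ and $f=4$ on $\{Q\ge2S\}$. On $\{Q\le2S\}$, (8) and the chain rule bound $U$, $f$, and their first two derivatives independently of $d$. This proves (A1) and (A2) with constants independent of $d$.

**Lemma 4.** *Let $\mathcal C:=\{x:Q(x)\le2S,\ \Phi(x)<2r/3\}$. For large $\nu$, there is a $c>0$ independent of $d$ such that every $x\notin\mathcal C$ satisfies*

$$f(x)\ge4\qquad\text{and}\qquad\langle\nabla\Phi(x),\nabla f(x)\rangle\le-c\|\nabla f(x)\|.$$

*Proof.* If $Q(x)>2S$, then $f(x)=4$ and $\nabla f(x)=0$. Otherwise, $Q(x)\le2S$ and $\Phi(x)\ge2r/3$. Since $|\overline\phi|\le3\|z\|\le3\sqrt{2S}$, we have $r/2<w<\sqrt{2S}$ for large $\nu$. Hence $Q>16$, $\tau(w)=w$, and $f=\Gamma(U)\ge4$ near $x$.

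We have $P'(Q)\le1$, and $\langle\nabla\Phi,\nabla Q\rangle=128w/r^2+\mathcal O(\nu^{-3})$ is positive and $\mathcal O(1)$. Thus $\langle\nabla\Phi,\nabla P(Q)\rangle\le\mathcal O(1)$. By (7), (8), and $\|p_1'\|_\infty=\mathcal O(\nu^2)$,

$$
\nu^4\langle\nabla\Phi,\nabla V\rangle=-\nu\,\overline{p_1}+\nu\,\overline{\phi'p_0'}-\nu^{-2}w\,\overline{\phi'p_1'}=-\frac\nu4\,\overline\psi+\mathcal O(1).
$$

Jensen's inequality gives $\overline\psi\ge1/(1+\|z\|^2)\ge1/(1+2S)$. Therefore $\langle\nabla\Phi,\nabla U\rangle\le-1$ for large $\nu$.

Choose $c$, independent of $d$, with $c\|\nabla U\|\le1$ on $\{Q\le2S\}$. Then $\langle\nabla\Phi,\nabla U\rangle\le-c\|\nabla U\|$. Multiply by $\Gamma'(U)\ge0$. ∎

**Lemma 5.** *For large $\nu$ and all sufficiently large $d$, the function $f$ is new $1$-nice with margin $\rho$, with $\delta_1=1$ and $x^\star_\delta=0$ for all $\delta\in[0,1]$.*

*Proof.* Let $\delta_0:=r/(8(R+1))$.

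*Small levels.* Suppose that $\delta\le\delta_0$. The function $\sqrt Q$ is a norm, and $\sqrt{Q(\delta u)}\le1/4$. Hence $\hat f_\delta=Q+\mathbb EQ(\delta u)$ on $\{Q\le4\}$, a set that contains $B(0;R\delta)$. Outside this set, $\hat f_\delta\ge3>\hat f_\delta(0)$. So $0$ is the global minimizer, and Definition 2(ii) holds.

*Averaging.* Now let $\delta\in[\delta_0,1]$, $\|x\|\le R$, and $Y:=x-\delta u$. Let $p\in\{p_0,p_1\}$ and $j\in\{0,1,2\}$.

The derivative $p^{(j)}(s)$ is a finite sum of terms $\nu^kb(s)e^{\pm\mathrm il\nu s}$ with $k\le3$ and $l\in\{1,2\}$. Each $b$ is independent of $\nu$ and is bounded together with all its derivatives. For a standard normal variable $Z$, eight integrations by parts give

$$\sup_{s\in\mathbb R}\big|\mathbb E\,p^{(j)}(s-\delta Z)\big|=\mathcal O(\nu^{-5}).$$

Each coordinate of $\sqrt n\,u$ converges in law to $Z$ and has bounded second moment. It therefore converges in the $1$-Wasserstein distance. As $p^{(j)}$ is Lipschitz, replacing $Z$ by such a coordinate changes the expectation by $o(1)$.

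For a unit vector $e=(e_0,e_1,\dots,e_n)$, the directional derivatives of $\overline p$ are

$$\partial_e^j\overline p=n^{j/2-1}\sum_{i=1}^ne_i^j\,p^{(j)}(\sqrt n\,z_i).$$

The weights have total absolute value at most $1$. Hence

$$|\partial_e^j\overline p|\le\|p^{(j)}\|_\infty,\qquad\mathbb E\,\partial_e^j\overline p(Y)=\mathcal O(\nu^{-5})+o(1). \tag{9}$$

We also use that every Lipschitz function $F$ satisfies

$$\operatorname{Var}F(u)\le\operatorname{Lip}(F)^2/(d+1). \tag{10}$$

Indeed, $u$ has the law of the first $d$ coordinates of a uniform point on the unit sphere of $\mathbb R^{d+2}$. The Poincaré inequality on that sphere has constant $1/(d+1)$.

Let $A$ be any of the functions $1$, $\tau(w)$, $\zeta(Q)$, and $\zeta(Q)\tau(w)$. Its derivatives up to order three are $\mathcal O(1)$ in operator norm. By (10), $\partial_e^iA(Y)$ has variance $\mathcal O(1/d)$ for $i\le2$. Together with (9), this gives

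$$\mathbb E\big[\partial_e^iA(Y)\,\partial_e^j\overline p(Y)\big]=\mathcal O(\nu^{-5})+o(1)\qquad(0\le i,j\le2). \tag{11}$$

*Strong convexity.* Put $\tilde f:=Q+\nu^4\zeta(Q)V$. By the product rule and (11),

$$\mathbb E\,\partial_e^2\tilde f(Y)\ge2-\mathcal O(\nu^{-1})-o(1).$$

Also by (11), $|\mathbb EV(Y)|\le\nu^{-4}/2$ for large $\nu$ and then large $d$. The Lipschitz constant of $V$ is bounded independently of $d$. So (10) and Chebyshev's inequality give $\mathbb P(|V(Y)|\ge\nu^{-4})=o(1)$.

On the open set $\{Q<S,\ |V|<\nu^{-4}\}$, we have $f=\tilde f$. Indeed, both functions equal $Q$ where $Q\le9$. Elsewhere in this set, $U=Q+\nu^4V>8$, so $\Gamma(U)=U$.

We always have $Q(Y)<S$, and the Hessians of $f$ and $\tilde f$ on $\{Q<S\}$ are bounded independently of $d$. Consequently,

$$\partial_e^2\hat f_\delta(x)=\mathbb E\,\partial_e^2f(Y)\ge2-\mathcal O(\nu^{-1})-o(1)\ge1 .$$

Thus $\hat f_\delta$ is $1$-strongly convex on $B(0;R)$, which contains $B(0;(1+\rho)\delta)$.

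*The minimizer.* Since $\hat f_\delta$ is even, $0$ minimizes it on $B(0;R)$. Outside this ball, $\|x-\delta u\|\ge2$, so $\hat f_\delta\ge4$. On the other hand, $Q(u)\le1+64u_0^2/r^2$, where the first coordinate $u_0$ satisfies $\mathbb Eu_0^2\le1/d$. Hence

$$\hat f_\delta(0)\le\mathbb EQ(u)+\|f\|_\infty\,\mathbb P(Q(u)>9)\le1+o(1).$$

So $x^\star_\delta=0$ at every level, and Definition 2(i) follows. ∎

### Proof of the probability bounds

Fix $\nu$ and $d_0$ so that Lemmas 4 and 5 hold. Decrease $c$ so that $c(\sqrt{2S}+1)\le r/3$. In particular, $c\le1$. Put $\omega_j:=g_j-\nabla f(x_j)$ and

$$W_t:=\sum_{j<t}a_{t,j}\,\omega_j,\qquad X_t:=\sum_{j<t}a_{t,j}\langle\nabla\Phi(x_j),\omega_j\rangle .$$

We have $x_0\notin\mathcal C$. On $E_T$, Lemma 4 shows that there is a first time $t\in\{1,\dots,T\}$ with $x_t\in\mathcal C$. At this time, Lemmas 3 and 4 and identity (6) give

$$
\frac{2r}3>\Phi(x_t)\ge r+c\sum_{j<t}a_{t,j}\|\nabla f(x_j)\|-X_t\ge r+c\|W_t\|-c\|x_t-x_0\|-X_t .
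$$

Since $\|x_t-x_0\|\le\sqrt{2S}+1$, we conclude that

$$E_T\subset\bigcup_{t=1}^T\big\{X_t>c\|W_t\|\big\}. \tag{12}$$

**Part (a).** Fix $t$. The coefficients $a_{t,j}$ and the number $s^2:=\sum_{j<t}a_{t,j}^2C^2/(db_j)$ are deterministic. If $s=0$, then $X_t=0$ and the corresponding event in (12) is empty. Suppose that $s>0$.

For both Gaussian and random-sign noise, $\omega_j$ is independent of the past and sub-Gaussian with variance proxy $C^2/(db_j)$. Since $\|\nabla\Phi\|\le2$, successive conditioning gives $\mathbb Ee^{\mu X_t}\le e^{2\mu^2s^2}$ for all $\mu$. Thus

$$\mathbb P\big(X_t>cs\sqrt d/2\big)\le e^{-c^2d/32}.$$

The coordinates of $W_t/s$ are independent, with second moment $1$ and fourth moment at most $3$. Using $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we get $\mathbb E\exp(-\|W_t\|^2/(4s^2))\le e^{-5d/32}$. Hence

$$\mathbb P\big(\|W_t\|\le s\sqrt d/2\big)\le e^{-3d/32}.$$

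A union bound in (12) gives $\mathbb P(E_T)\le2Te^{-c^2d/32}$.

**Part (b).** Let $T\le c^2d/64$. Since $b_j$ is chosen before its mini-batch is drawn, we can write $\omega_j=C(db_j)^{-1/2}Z_j$ with independent standard Gaussian vectors $Z_j$.

Let $s_{\min}$ be the smallest singular value of the $d\times T$ matrix with columns $Z_0,\dots,Z_{T-1}$. Davidson and Szarek (2001, Theorem II.13) show that
$$\mathbb P(s_{\min}\le\sqrt d-\sqrt T-y)\le e^{-y^2/2}\qquad(y>0).$$
Taking $y=\sqrt d/4$, we have $s_{\min}\ge\sqrt d/2$ except with probability $e^{-d/32}$.

Given the past, $\xi_j:=\langle\nabla\Phi(x_j),Z_j\rangle$ is a centered Gaussian variable of variance at most $4$. So the conditional expectation of $e^{\xi_j^2/16}$ is at most $\sqrt2$. Therefore,

$$\mathbb P\Big(\sum_{j<T}\xi_j^2>c^2d/4\Big)\le2^{T/2}e^{-c^2d/64}\le e^{-c^2d/128}.$$

Outside these two exceptional events, every vector $\pi\in\mathbb R^T$ satisfies

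$$\sum_j\pi_j\xi_j\le\frac{c\sqrt d}2\|\pi\|\le c\Big\|\sum_j\pi_jZ_j\Big\|.$$

Take $\pi_j:=a_{t,j}C(db_j)^{-1/2}$ for $j<t$, and $\pi_j:=0$ otherwise. This gives $X_t\le c\|W_t\|$ for all $t\le T$, however the coefficients were chosen. By (12), $\mathbb P(E_T)\le2e^{-c^2d/128}$.

Both parts therefore hold with $c_0:=c^2/128$. ∎
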